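\documentclass{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\tvu}{\mathbf{u}}
\newcommand{\cf}{\mathit{cf}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\model}{\mathit{mod}}
\newcommand{\SigSF}{\Sigma^{\sigma}_{\mathrm{SFADF}}}
\newcommand{\SigSET}{\Sigma^{\sigma}_{\mathrm{SETADF}}}

\title{Separating SETAFs from Support-Free ADFs under\\
3-valued Semantics: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

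\begin{document}
\maketitle

\begin{abstract}
Frameworks with collective attacks (SETAFs) and support-free abstract
dialectical frameworks (SFADFs) both extend Dung's notion of attack.
Dvo\v{r}\'ak, Keshavarzi Zafarghandi and Woltran characterised how they
differ, for finite frameworks and seven standard semantics: the set of
interpretations of an SFADF can be realised with collective attacks exactly
when none of its members rejects some argument while accepting none. We give
a short proof of this theorem from the definitions. It uses one construction
for all seven semantics and rests on a single comparison of complete
interpretations. It also repairs a step of the 2020 proof that fails for
complete and grounded semantics.
\end{abstract}

\section{Introduction}

In the argumentation frameworks of Dung~\cite{Dung95}, every attack has a
single argument as its source. This paper concerns two ways of lifting that
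restriction without introducing support between arguments.

The first is the SETAF formalism of Nielsen and Parsons~\cite{NP06}, where
the source of an attack is a non-empty set of arguments. The second starts
from abstract dialectical frameworks (ADFs)~\cite{BESWW13}, where each
argument carries a propositional acceptance condition, and requires all links
to be attacking. This gives the support-free ADFs (SFADFs). A SETAF can
itself be written as an ADF, which is then called a SETADF.

Such formalisms are compared through their signatures~\cite{DDLW15}, that is,
the collections of outcomes they can produce. Dvo\v{r}\'ak, Keshavarzi
Zafarghandi and Woltran~\cite{DKW20} made this comparison for finite
frameworks under conflict-free, admissible, complete, grounded, preferred,
two-valued model and stable semantics. Call an interpretation \emph{negative}
if it makes some argument false and no argument true. Their main
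result~\cite[Theorem~11]{DKW20} says that a member of the SFADF signature is
missing from the SETADF signature if and only if it contains a negative
interpretation.

The proof in~\cite{DKW20} works with formulas and links. It uses a normal
form due to Wallner~\cite{Wallner20} and a lemma about all SFADFs that
realise a given set. Its central step replaces each unsatisfiable condition
by the conjunction of all negated arguments, and the reader is left to verify
that each semantics is preserved. For complete and grounded semantics this
can fail (Example~\ref{ex:gap}). We refer throughout to the arXiv
version~\cite{DKW20}; we have not examined the proof in the later journal
version~\cite{DKW23}.

Our proof treats an SFADF as one inclusion-reversing map on sets of
arguments. SETADFs are then singled out by the value of this map at the empty
set, which gives one direction of the theorem at once. For the other
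direction we first make the map ignore the arguments with unsatisfiable
conditions, and then reset its value at the empty set. This changes at most
one complete interpretation, the least one, and the theorem follows.

Several ingredients come from earlier work. Resetting the value at the empty
set is the replacement used in~\cite{DKW20}. The step before it is the ADF
analogue of the positive reduction of Brass and Dix~\cite{BD99}, which
Alc\^antara, Cordeiro and S\'a~\cite{ACS24} use in relating logic programs to
SETAFs. Their translation discards underivable atoms, whereas here all
arguments must be kept. SFADFs are studied under the name ADF$^+$
in~\cite{ASA19}, where their characteristic operator is simplified and their
stable models are shown to be the two-valued complete interpretations; they
are related to SETAFs in~\cite{AS21}. The embedding of SETAFs in ADFs appears
in~\cite{Polberg16,LPS16}, and~\cite{LPS16} also views an ADF as a function
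on two-valued interpretations. Writing interpretations as pairs of sets is
standard in approximation fixpoint theory~\cite{DMT00,Strass13}. We reprove
the few facts we need, so no result of these papers is assumed.

In summary, for finite frameworks:
\begin{itemize}
\item We turn every SFADF into a SETADF on the same arguments that has the
same complete interpretations, except possibly for the least one
(Lemma~\ref{lem:key}).
\item We deduce the theorem of~\cite{DKW20} for all seven semantics, with the
same SETADF as witness in every case (Theorem~\ref{thm:main}).
\end{itemize}

\section{Background}

We use the notions of~\cite{DKW20}. All sets of arguments are finite. An
\emph{interpretation} over a set $S$ of arguments is a map
$v\colon S\to\{\tvt,\tvf,\tvu\}$ (true, false, undecided). We write it as a
pair
\[
v=(T,P),\qquad T=\{s\mid v(s)=\tvt\}\ \subseteq\ P=\{s\mid v(s)\neq\tvf\}.
\]
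It is \emph{two-valued} if $T=P$, and \emph{negative} if $T=\emptyset$ and
$P\neq S$. In the information ordering, $(T,P)\leq_i(T',P')$ iff
$T\subseteq T'$ and $P'\subseteq P$. The least interpretation is
$v_{\tvu}=(\emptyset,S)$. We identify the SETAF labels \texttt{in},
\texttt{out}, \texttt{undec} with $\tvt,\tvf,\tvu$.

\begin{definition}[\cite{NP06,FB19}]\label{def:setaf}
A \emph{SETAF} is a pair $F=(S,R)$ with
$R\subseteq(2^S\setminus\{\emptyset\})\times S$. An interpretation $v=(T,P)$
\emph{attacks} $s$ if $B\subseteq T$ for some $(B,s)\in R$, and
\emph{defends} $s$ if $B\not\subseteq P$ for every $(B,s)\in R$. It is
\emph{conflict-free} if it attacks every false argument and no true one. A
conflict-free $v$ is
\begin{itemize}
\item \emph{admissible} if it defends every true argument;
\item \emph{complete} if it defends exactly the true arguments and attacks
exactly the false ones;
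\item \emph{grounded} (\emph{preferred}) if it is complete and $T$ is
$\subseteq$-minimal ($\subseteq$-maximal) among complete interpretations;
\item \emph{stable} if it is two-valued.
\end{itemize}
\end{definition}

An \emph{ADF} $D=(S,L,C)$ consists of arguments $S$, propositional formulas
$C=\{\varphi_s\}_{s\in S}$ over $S$, and the links
$L=\{(b,s)\mid b\text{ occurs in }\varphi_s\}$. The formula $\varphi_s^v$
arises from $\varphi_s$ by substituting $\top$ for the arguments true in $v$
and $\bot$ for those false in $v$. The interpretation $\Gamma_D(v)$ maps $s$
to $\tvt$ if $\varphi_s^v$ is a tautology, to $\tvf$ if it is unsatisfiable,
and to $\tvu$ otherwise.

\begin{definition}
In an ADF $D$, an interpretation $v=(T,P)$ is
\begin{itemize}
\item \emph{conflict-free} ($\cf$) if $\varphi_s^v$ is satisfiable for all
$s\in T$ and unsatisfiable for all $s\notin P$;
\item \emph{admissible} ($\adm$) if $v\leq_i\Gamma_D(v)$, and \emph{complete}
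($\com$) if $v=\Gamma_D(v)$;
\item \emph{grounded} ($\grd$) if it is the $\leq_i$-least complete
interpretation;
\item \emph{preferred} ($\prf$) if it is a $\leq_i$-maximal admissible
interpretation;
\item a \emph{model} ($\model$) if it is two-valued and gives each $s$ the
truth value of $\varphi_s$ under $v$;
\item \emph{stable} ($\stb$) if it is a model and all of $T$ is true in the
grounded interpretation of the \emph{reduct}, the ADF with arguments $T$ and
conditions $\varphi_s[p/\bot:p\notin T]$.
\end{itemize}
\end{definition}

We write $\sigma(D)$ and $\sigma(F)$ for the sets of
$\sigma$-interpretations. For $X\subseteq S$, we write $X\models\varphi$ if
$\varphi$ holds when exactly the arguments in $X$ are true.

\begin{definition}
A link $(b,s)$ is \emph{attacking} if $X\not\models\varphi_s$ implies
$X\cup\{b\}\not\models\varphi_s$ for all $X\subseteq S$. An \emph{SFADF} is
an ADF all of whose links are attacking.\footnote{One may also forbid
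redundant links, that is, links $(b,s)$ such that the value of $\varphi_s$
does not depend on $b$. The signatures stay the same, because substituting
$\bot$ for $b$ in $\varphi_s$ removes such a link and gives an equivalent
formula.} A \emph{SETADF} is an ADF in which each $\varphi_s$ is a possibly
empty conjunction of non-empty clauses of negative literals. The
\emph{signature} of a class $\mathcal{C}$ of ADFs under $\sigma$ is
$\Sigma^\sigma_{\mathcal{C}}=\{\sigma(D)\mid D\in\mathcal{C}\}$.
\end{definition}

\section{Representing SFADFs and SETAFs by Antitone Maps}

We collect the acceptance conditions of an ADF $D$ in the map
\[
N_D\colon 2^S\to 2^S,\qquad N_D(X)=\{s\in S\mid X\models\varphi_s\}.
\]
For a Dung framework this is the familiar map that sends a set to the
arguments it does not attack. A map $N$ is \emph{antitone} if $X\subseteq Y$
implies $N(Y)\subseteq N(X)$. The second part of the next lemma corresponds
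to the normal form of~\cite{Wallner20}.

\begin{lemma}\label{lem:maps}
An ADF $D$ is an SFADF iff $N_D$ is antitone. A map $N\colon2^S\to2^S$ equals
$N_D$ for some SETADF $D$ iff it is antitone and $N(\emptyset)=S$.
\end{lemma}

\begin{proof}
All links are attacking iff $N_D(X\cup\{b\})\subseteq N_D(X)$ for all $X$ and
$b$, which gives the first claim. A conjunction of non-empty negative clauses
is satisfied by $\emptyset$ and by every subset of a satisfying set, so the
map of a SETADF has both stated properties. Conversely, given such an $N$,
put
\[
\varphi_s=\bigwedge_{X\subseteq S,\ s\notin N(X)}\ \bigvee_{a\in X}\neg a .
\]
No clause is empty, as $N(\emptyset)=S$. A set $Y$ falsifies $\varphi_s$ iff
$s\notin N(X)$ for some $X\subseteq Y$, that is, iff $s\notin N(Y)$.
\end{proof}

The semantics can be read off the map.

\begin{lemma}\label{lem:sem}
Let $D$ be an SFADF and $N=N_D$. An interpretation $(T,P)$ is
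\begin{enumerate}
\item conflict-free iff $T\subseteq N(T)\subseteq P$;
\item admissible iff $T\subseteq N(P)$ and $N(T)\subseteq P$;
\item complete iff $T=N(P)$ and $N(T)=P$.
\end{enumerate}
The sets $\grd(D)$, $\prf(D)$ and $\model(D)=\stb(D)$ consist of the least,
the maximal and the two-valued elements of $\com(D)$, respectively.
\end{lemma}

\begin{proof}
Let $v=(T,P)$. The formula $\varphi_s^v$ is a tautology iff every $X$ with
$T\subseteq X\subseteq P$ satisfies $\varphi_s$, that is, iff $s\in N(P)$. It
is satisfiable iff some such $X$ satisfies $\varphi_s$, that is, iff
$s\in N(T)$. Hence $\Gamma_D(T,P)=(N(P),N(T))$, and (1)--(3) follow.

This formula shows that $\Gamma_D$ is $\leq_i$-monotone. So iterating it from
$v_{\tvu}$ reaches a least fixed point, and $\Gamma_D(v)$ is admissible
whenever $v$ is. By the latter, preferred interpretations are complete. As
every complete interpretation lies below a preferred one, they are exactly
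the maximal complete ones. The models are the pairs $(T,T)$ with $T=N(T)$,
which are the two-valued complete interpretations. For such a pair, every
subset of $T$ satisfies $\varphi_s$ for every $s\in T$. All conditions of the
reduct are thus tautologies, and the model is stable.
\end{proof}

In particular, all seven semantics depend only on $N$. They all yield
conflict-free interpretations, because $N(P)\subseteq N(T)$.

The main theorem is stated for SETADFs. To see that it speaks about SETAFs as
well, we recover~\cite[Theorem~2]{DKW20}. For a SETAF $F=(S,R)$ let $D_F$
have the conditions $\varphi_s=\bigwedge_{(B,s)\in R}\bigvee_{a\in B}\neg a$.
The ADFs of this form are exactly the SETADFs.

\begin{proposition}\label{prop:embed}
$\sigma(F)=\sigma(D_F)$ for every SETAF $F$ and
$\sigma\in\{\cf,\adm,\com,\grd,\prf,\stb\}$.
\end{proposition}

\begin{proof}
Let $N=N_{D_F}$. Then $(T,P)$ attacks $s$ iff $s\notin N(T)$, and defends $s$
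iff $s\in N(P)$. For $\cf$, $\adm$, $\com$ and $\stb$, this turns
Definition~\ref{def:setaf} into the conditions of Lemma~\ref{lem:sem}.
Complete interpretations have $P=N(T)$, so comparing them by $T$ is the same
as comparing them by $\leq_i$. This settles $\grd$ and $\prf$.
\end{proof}

\section{On the Difference between the Two Signatures}

Let $D$ be an SFADF with arguments $S$, and put
\[
N=N_D,\qquad K=N(\emptyset),\qquad v_0=(\emptyset,K).
\]
Every value of $N$ is a subset of $K$. Thus $K$ is the set of arguments with
a satisfiable condition, and $v_0$ rejects the other arguments and decides
nothing else. Define
\[
N^*(\emptyset)=S,\qquad N^*(X)=N(X\cap K)\quad\text{for }X\neq\emptyset .
\]
This map is antitone, so by Lemma~\ref{lem:maps} it is the map of a SETADF
$D^*$. Up to equivalence, the condition of $s$ in $D^*$ is
$\varphi_s[p/\bot:p\notin K]\lor\bigwedge_{a\in S}\neg a$.

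\begin{lemma}\label{lem:key}
Either $\com(D^*)=\com(D)$, or $v_0$ is the least element of $\com(D)$ and
$\com(D^*)=(\com(D)\setminus\{v_0\})\cup\{v_{\tvu}\}$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:sem}(3) to an interpretation $(T,P)$. Let
$T\neq\emptyset$. Both $N(T)$ and $N^*(T)$ lie in $K$, so completeness in
either framework forces $P\subseteq K$. Then $T$ and $P$ are non-empty
subsets of $K$, on which $N$ and $N^*$ agree. Hence $(T,P)$ is complete in
$D$ iff it is complete in $D^*$.

Let $T=\emptyset$. Then $(T,P)$ is complete in $D$ iff $P=K$ and
$N(K)=\emptyset$. Since $N^*(S)=N(K)$, it is complete in $D^*$ iff $P=S$ and
$N(K)=\emptyset$. So the first alternative holds if $N(K)\neq\emptyset$.
Otherwise the second holds, where $v_0$ is least because every complete
$(T,P)$ of $D$ has $P=N(T)\subseteq K$.
\end{proof}

We can now prove the characterisation of~\cite[Theorem~11]{DKW20}.

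\begin{theorem}\label{thm:main}
For finite frameworks and each
$\sigma\in\{\cf,\adm,\com,\grd,\prf,\model,\stb\}$,
\[
\SigSF\setminus\SigSET=
\{\mathbb{V}\in\SigSF\mid\mathbb{V}\text{ contains a negative interpretation}\}.
\]
Moreover, if $D$ is an SFADF and $\sigma(D)$ contains no negative
interpretation, then $\sigma(D^*)=\sigma(D)$.
\end{theorem}

\begin{proof}
If $(\emptyset,P)$ is conflict-free in a SETADF $E$ with arguments $S$, then
$S=N_E(\emptyset)\subseteq P$. So no member of $\SigSET$ contains a negative
interpretation, and it remains to prove the last sentence of the theorem.

If $K=S$, then $N^*=N$ and we are done. Otherwise $v_0$ is negative, so
$v_0\notin\sigma(D)$. As $v_0$ is admissible by Lemma~\ref{lem:sem}(2), the
semantics $\sigma$ is neither $\adm$ nor $\cf$. The other five semantics are
determined by the complete interpretations, so we are done if
$\com(D^*)=\com(D)$.

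By Lemma~\ref{lem:key}, we may therefore assume that
\[
\com(D)=\mathbb{W}\cup\{v_0\},\qquad \com(D^*)=\mathbb{W}\cup\{v_{\tvu}\},
\]
where $v_{\tvu}\leq_i v_0<_i w$ for all $w\in\mathbb{W}$. Here $v_0$ is
complete and grounded in $D$, so $\sigma$ is neither $\com$ nor $\grd$. Thus
$\sigma$ selects either the maximal or the two-valued complete
interpretations. Since $v_0$ is not selected, in the first case
$\mathbb{W}\neq\emptyset$, and both sets have the same maximal elements as
$\mathbb{W}$. In the second case neither $v_0$ nor $v_{\tvu}$ is two-valued,
and both sets have the same two-valued elements as $\mathbb{W}$.
\end{proof}

The two accompanying results~\cite[Theorem~9 and Proposition~12]{DKW20}
follow quickly.

\begin{corollary}
For each of the seven semantics, $\SigSET\subsetneq\SigSF$. For
$\sigma\in\{\prf,\model,\stb\}$, every set in $\SigSF\setminus\SigSET$ has
exactly one element. For $\model$ and $\stb$, this element makes all
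arguments false.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:maps} gives the inclusion. It is strict because the SFADF with
one argument $a$ and $\varphi_a=\bot$ has the negative interpretation
$\{a\mapsto\tvf\}$ under all seven semantics. Now let $D$ be an SFADF,
$\sigma\in\{\prf,\model,\stb\}$, and let $v\in\sigma(D)$ be negative. As $v$
is complete, it equals $v_0$ and is least in $\com(D)$. It is also maximal
there, so $\com(D)=\{v\}$. Finally, a two-valued interpretation without true
arguments makes all arguments false.
\end{proof}

Our last example shows why the definition of $N^*$ intersects with $K$.

\begin{example}\label{ex:gap}
Let $D$ have the arguments $a,b$ with $\varphi_a=\bot$ and
$\varphi_b=\neg a$. Its only complete interpretation is
$\{a\mapsto\tvf,b\mapsto\tvt\}$, which is not negative. The appendix
of~\cite{DKW20} keeps $\varphi_b$ and replaces $\varphi_a$ by
$\neg a\land\neg b$. The proof sketch in its main text lets the true
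arguments attack $a$, which replaces $\varphi_a$ by $\neg b$. In both
resulting frameworks $v_{\tvu}$ is complete, so neither $\com(D)$ nor
$\grd(D)$ is preserved. In our construction $K=\{b\}$, and the conditions of
$a$ and $b$ in $D^*$ are equivalent to $\neg a\land\neg b$ and $\top$. The
only complete interpretation of $D^*$ is again
$\{a\mapsto\tvf,b\mapsto\tvt\}$.
\end{example}

\section{Discussion}

Up to equivalence of conditions, finite SFADFs are the antitone maps on sets
of arguments, and SETAFs are those antitone maps that send the empty set to
the set of all arguments. We have seen that one can pass from the first class
to the second while changing at most the least complete interpretation. This
yields the theorem of Dvo\v{r}\'ak, Keshavarzi Zafarghandi and Woltran as
they stated it.

The proof also locates the obstruction in a single interpretation: for each
of the seven semantics, $\sigma(D)$ lies outside the SETADF signature exactly
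when $K\neq S$ and $v_0\in\sigma(D)$. We have not addressed the explicit
descriptions of individual SETAF signatures in~\cite[Section~4]{DKW20}, which
the proof does not need. Nor have we considered succinctness; the formulas in
Lemma~\ref{lem:maps} can have exponentially many clauses.

\end{document}
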